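\documentclass[oneside,10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\allowdisplaybreaks[1]

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\widetilde{\mathbb{E}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Normal costs in convex dynamic programs]
{A Central Limit Theorem and Asymptotic Stochastic Optimality for a Class of Convex Dynamic Programs, with Applications to Lost-Sales Inventories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Central limit theorems for the cost of a mean-optimal policy usually depend on the form of that policy, on ergodicity, or on strict convexity. We prove one that needs none of these. It applies to dynamic programs whose costs are jointly convex in states and demands, when the demands are i.i.d.\ with finite variance and a density with convex support, the value functions satisfy two growth conditions, and the variance of the optimal cost grows linearly. Under the same conditions the mean-optimal policy is asymptotically optimal among all policies in the usual stochastic order. For scalar demand, the condition on the support is necessary for either conclusion to hold throughout the class. For densities bounded above and below on a box, and with a uniform version of the growth conditions, both conclusions hold with error $O(\sigma^{-1}\log^8\sigma)$, where $\sigma^2$ is the variance of the optimal cost. The results cover lost-sales systems with finite capacity, arbitrary fixed lead times, and several suppliers.
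\end{abstract}

\maketitle

\section{What Does a Mean-Optimal Policy Guarantee?}\label{se:intro}

A manager who solves an $n$-period dynamic program obtains a policy $\pi_n^*$ with the least expected cost, but what the manager pays is the random cost $\C_n(\pi_n^*)$. \citet{AS18} asked when the expectation is a sound guide to this payment. For the inventory model of \citet{Bul64} with bounded demands, they proved that $\C_n(\pi_n^*)$ obeys a central limit theorem (CLT). They left open the case of unbounded demands. They also asked whether, in this model or in others, one might have
\begin{equation}\label{eq:st}
\P(\C_n(\pi)\le t)\le \P(\C_n(\pi_n^*)\le t)\qquad\text{for all $t$ and all policies $\pi$}.
\end{equation}
If so, everyone who prefers lower costs would agree on $\pi_n^*$, whatever their attitude to risk.

Their proof uses the base-stock form of Bulinskaya's policy to show that the inventory process forgets its past. For many models this information is not available. When unmet demand is lost and deliveries take several periods, for example, the optimal order depends on the whole vector of outstanding orders, and it is hard even to compute \citep{Zip08,GKLSS16}.

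Here we show that for a large class of convex problems one does not need to know the policy. We obtain both the CLT and an asymptotic form of \eqref{eq:st} from a comparison of two copies of the system that share their demand.

\subsection{Convex Dynamic Programs}

The demands $D_1,\dots,D_n$ are independent random vectors in a closed convex set $\D\subseteq\R^d$. The law $\mu_i$ of $D_i$ has a density $\psi_i$ and a finite second moment. The state space $\X$ is a convex Borel subset of a Euclidean space of any dimension, and the initial state $X_0$ is given. In period $i$ the manager observes $D_i$, chooses the next state $X_i$, and pays $c_i(X_{i-1},D_i,X_i)$. We assume that
\[
c_i:\X\times\D\times\X\to(-\infty,\infty]\quad\text{is Borel and \emph{jointly} convex}.
\]
The value $+\infty$ marks an infeasible move. An order that must be placed before $D_i$ is seen is a coordinate of $X_{i-1}$. Multistage stochastic linear programs with independent random right-hand sides have this form.

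A \emph{policy} $\pi$ gives each $X_i$ as a Borel function of $D_1,\dots,D_i$, with finite cost for every demand sequence. Its realized cost is
\[
\C_n(\pi)=\sum_{i=1}^n c_i(X_{i-1},D_i,X_i).
\]
The Bellman recursion starts from $V_n=0$ and reads
\[
W_i(x,z)=\min_{x'\in\X}\{c_i(x,z,x')+V_i(x')\},\qquad V_{i-1}(x)=\E[W_i(x,D_i)].
\]
We assume throughout that these functions are real valued and that the minimum is attained by a Borel selector, and we then speak of a \emph{convex dynamic program}. The functions $W_i$ and $V_i$ are convex. We let $\pi_n^*$ be any mean-optimal policy, and we set
\[
v_n=\E[\C_n(\pi_n^*)]=V_0(X_0),\qquad \sigma_n^2=\Var[\C_n(\pi_n^*)].
\]

\subsection{Two Conditions on the Value Functions}

The first condition limits the effect of a single demand. We put $g_i(x,z)=W_i(x,z)-V_{i-1}(x)$, and we require for some $L\ge1$ that
\begin{equation}\label{eq:L}
|g_i(x,z)|\le L(1+|z|)\qquad\text{for all } i,x,z.
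\end{equation}
The second limits the benefit of pooling two stocks:
\begin{equation}\label{eq:B}
J_i(x,x'):=V_i(x)+V_i(x')-2V_i\Big(\frac{x+x'}2\Big)\le B\qquad\text{for all } i,x,x'.
\end{equation}

Both can be checked without solving the program. Suppose that the $\E|D_i|$ are bounded and that the finite values of the costs satisfy $|c_i(x,z,x')|\le K(1+|z|)$. Then \eqref{eq:L} and \eqref{eq:B} hold with constants independent of $n$ as soon as the oscillations $\sup V_i-\inf V_i$ are uniformly bounded. This last property is automatic if the $c_i$ are finite everywhere, because then $|W_i(x,z)-\inf V_i|\le K(1+|z|)$.

\subsection{Normality and Stochastic Optimality}

We write $\Phi$ for the standard normal distribution function. We measure the failure of normality and the failure of \eqref{eq:st} by
\begin{align*}
\alpha_n&=\sup_{u}\big|\P(\C_n(\pi_n^*)\le v_n+u\sigma_n)-\Phi(u)\big|,\\
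\beta_n&=\sup_\pi\,\sup_t\big\{\P(\C_n(\pi)\le t)-\P(\C_n(\pi_n^*)\le t)\big\}.
\end{align*}
In $\beta_n$ the competing policy may be tailored to $t$ and may use the whole history. By conditioning, one sees that randomization would not help it. For every nondecreasing $\phi:\R\to[0,1]$ and every $\pi$ one has $\E[\phi(\C_n(\pi_n^*))]\le\E[\phi(\C_n(\pi))]+\beta_n$.

\begin{theorem}[CLT and Stochastic Optimality]\label{th:main}
Let the demands have a common density $\psi$ with finite second moment. Consider convex dynamic programs with horizons $n=1,2,\dots$ such that \eqref{eq:L} holds with a fixed $L$, \eqref{eq:B} holds with $B=o(\sqrt n)$, and $\liminf\sigma_n^2/n>0$.
\begin{enumerate}
\item[(i)] If the support of $\psi$ is convex, then $\alpha_n\to0$ and $\beta_n\to0$.
\item[(ii)] If $d=1$ and the support of $\psi$ is not an interval, then there is such a sequence of programs, with almost surely unique optimal policies, for which neither $\alpha_n$ nor $\beta_n$ tends to zero.
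\end{enumerate}
\end{theorem}

The demands may be unbounded, and the costs may vary with both $i$ and $n$. The optimal state process need not mix; it may even remember $D_1$ forever. We show in Section \ref{se:conclusions} that $o(\sqrt n)$ cannot be replaced by $O(\sqrt n)$.

For densities that are bounded above and below there is a finite-horizon bound. It needs neither identical distributions nor linear growth of the variance.

\begin{theorem}[A Nearly Optimal Rate]\label{th:rate}
Suppose that $\D=[0,1]^d$ and that $0<\kappa\le\psi_i\le1/\kappa$ on $\D$ for all $i$. There is a constant $K=K(d,\kappa,L,B)$ such that every convex dynamic program with \eqref{eq:L}, \eqref{eq:B}, and $\sigma_n\ge2$ satisfies
\[
\alpha_n+\beta_n\le K\,\frac{\log^8\sigma_n}{\sigma_n}.
\]
\end{theorem}

Any other box can be rescaled to the unit cube. The constant does not depend on the horizon or on the state space. For $\alpha_n$ the bound is optimal apart from the logarithm, as one sees from the Edgeworth expansion when $c_i(x,z,x')=z^2$ and the demands are uniform on $[0,1]$.

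\subsection{Lost Sales and Lead Times}\label{sse:networks}

In a \emph{lost-sales network}, stock is held at finitely many nodes, where a node may record location, age, or time until delivery. The state is the nonnegative vector of stocks, whose sum may not exceed a finite capacity $x_{\max}$. There are $d$ demand classes. After seeing the demand vector $z\ge0$, the manager chooses nonnegative flows on a fixed finite set of arcs. An arc leads from outside to a node (a purchase), or from a node to a node, to a demand class (a sale), or to waste. The outflow from a node equals its stock, and the inflow is its next stock. Each arc has a nonnegative unit cost and a capacity in $[0,\infty]$. Sales to class $j$ are at most $z_j$, and each unit of shortfall costs $p_j>0$. The network is \emph{drainable} if from every state some policy reaches the empty state in uniformly bounded expected time.

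The \emph{classical lost-sales model} is a special case. It has $d=1$, one stocking point, a holding cost $h>0$ per unit of leftover stock, and no disposal. We allow finitely many suppliers, each with its own price, order capacity, and fixed lead time. The bound $x_{\max}$ applies to the stock on hand plus the stock on order.

\begin{corollary}\label{co:lost}
Let the demands be i.i.d.\ with a density and a finite second moment. Then $\sigma_n^2$ has order $n$, $\alpha_n\to0$, and $\beta_n\to0$ in each of the following cases:
\begin{enumerate}
\item[(a)] a drainable lost-sales network whose demand has support $[0,\infty)^d$;
\item[(b)] the classical lost-sales model, when the support of the demand is an interval.
\end{enumerate}
If in {\rm(b)} the interval is bounded and the density is bounded above and away from zero on it, then $\alpha_n+\beta_n=O(n^{-1/2}\log^8n)$.
\end{corollary}

\subsection{Earlier Work and the Plan of the Proof}

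\citet{AGS14} bounded the variance of the optimal reward in a general class of decision problems. The inventory CLTs of \citet{AS16,AS18} rest on Dobrushin coefficients. For a knapsack problem, \citet{AKX26} transfer a CLT from an explicit heuristic to the optimal policy. For finite controlled chains, martingale CLTs go back to \citet{Man74}; see \citet{SCM24} for a recent account. The idea that an average-cost optimal control is asymptotically best in distribution also comes from Mandl's school, where it was established for finite models \citep{MR87,Lau89}. In convex economic dynamics, \citet{FE97} and \citet{AE00} obtain CLTs within turnpike theory, where strict concavity draws optimal paths together. Our hypotheses do not force optimal paths to approach one another.

Our theorems do not contain the theorem of \citet{AS18} when its delivery delays are truly random. Their Bernoulli delay variable multiplies the cost, and we show in Section \ref{se:conclusions} that multiplicative noise cannot be admitted in general.

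The proof runs two copies of the system and moves a little demand from the copy where it is expensive to the copy where it is cheap. The average of the copies is a feasible policy for the original problem, so the total saving is bounded (Section \ref{se:pooling}). On the other hand, a saving is available whenever the copies face different risks (Section \ref{se:step1}). Hence all policies with small regret accumulate nearly the same variance, and Theorem \ref{th:main} follows (Section \ref{se:step2}). Sections \ref{se:step3} and \ref{se:step4} prove Theorem \ref{th:rate}, and Section \ref{se:lost} proves Corollary \ref{co:lost}.

Two of the ingredients are borrowed. Averaging two paths is a standard device of turnpike theory. Steering the noise and then accounting for the change of measure is the method of generalized coupling \citep{HMS11,BKS20}. What is added here is that the steering is chosen to save cost, so that optimality bounds its entropy.

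\section{Background on Martingales and Entropy}\label{se:background}

Let $\F_i=\sigma\{D_1,\dots,D_i\}$. Given a policy, we define the \emph{regret} and the \emph{conditional variance} of period $i$ by
\begin{align*}
r_i&=c_i(X_{i-1},D_i,X_i)+V_i(X_i)-W_i(X_{i-1},D_i)\ \ge0,\\
q_i&=\int g_i(X_{i-1},z)^2\,\mu_i(dz).
\end{align*}
For an interval $I=(s,t]$ of periods we put
\[
M_I=\sum_{i\in I}g_i(X_{i-1},D_i),\qquad R_I=\sum_{i\in I}r_i,\qquad Q_I=\sum_{i\in I}q_i,
\]
and we omit the subscript when $I=(0,n]$. The summands of $M$ are martingale differences, $q_i$ is $\F_{i-1}$-measurable, and by telescoping
\begin{equation}\label{eq:decomp}
\C_n(\pi)=v_n+M+R.
\end{equation}
Thus a policy is mean-optimal exactly when $R=0$ almost surely. In that case $M$ is the optimality martingale used by \citet{AS18}.

A \emph{plan} on $I=(s,t]$ consists of any state at time $s$ and a policy for the periods of $I$. It is an \emph{$r$-plan} if $R_I\le r$ for every demand sequence. Restricting an $r$-plan to a subinterval, and conditioning on the earlier demands, gives another $r$-plan.

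The regret $r_i$ is known when $X_i$ is chosen. We can therefore \emph{truncate} any plan to an $r$-plan: at the first decision that would take the accumulated regret above $r$, we switch permanently to the Bellman selector. Nothing changes on the event $\{R_I\le r\}$, and the $q_i$ are unchanged up to and including the period of the switch.

By truncation we may assume that $\pi_n^*$ is a $0$-plan. We let $\sigma_I^2$ be the mean of $Q_I$ under $\pi_n^*$. This quantity is additive in $I$, it equals $\sigma_n^2$ for $I=(0,n]$, and it is an average of values of $\E[Q_I]$ over $0$-plans on $I$.

We use the following standard facts about the relative entropy $H(\nu|\mu)$ \citep[Chapter 4]{BLM13}. It is convex in $\nu$, it satisfies the chain rule, and it is at most $\int(d\nu/d\mu-1)^2d\mu$. For bounded $Y$ one has
\begin{equation}\label{eq:entropy}
\sup_A|\nu(A)-\mu(A)|\le\sqrt{H(\nu|\mu)/2},\qquad
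\int Y\,d\nu\le H(\nu|\mu)+\log\int e^Yd\mu .
\end{equation}

We also use the martingale CLT \citep[Corollary 3.1]{HH80}. The row sums of a martingale difference array converge in law to $N(0,1)$ if the sums of the conditional variances converge to $1$ in probability and Lindeberg's condition holds.

\section{Two Systems That Share Their Demand}\label{se:pooling}

A \emph{splitting} of a law $\mu$ on $\D$ is the law of a pair $(Z^+,Z^-)\in\D^2$ such that $(Z^++Z^-)/2$ has law $\mu$, and the laws $\mu^\pm$ of $Z^\pm$ have densities at most $2$ with respect to $\mu$. Given functions $g^+$ and $g^-$ with $\mu$-mean zero, the \emph{saving} and the \emph{distortion} of the splitting are
\[
S=-\E[g^+(Z^+)+g^-(Z^-)],\qquad H=H(\mu^+|\mu)+H(\mu^-|\mu).
\]
Both vanish for the trivial splitting $Z^+=Z^-$.

Take two plans on $I$, marked $+$ and $-$, and run them together as follows. In period $i$, choose a splitting of $\mu_i$ as a Borel function of the two states $X^\pm_{i-1}$. Draw $(D_i^+,D_i^-)$ from it, and let each plan respond to its own demands. We write $\Et$ for expectation in this experiment. We let $S_i$ and $H_i$ be the saving and distortion in period $i$ for the functions $g_i^\pm=g_i(X_{i-1}^\pm,\cdot)$, and we put
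\[
\Delta_i=\|g_i^+-g_i^-\|_{L^2(\mu_i)},\qquad\text{so that}\qquad
\Big|\sqrt{q_i^+}-\sqrt{q_i^-}\Big|\le\Delta_i.
\]

\begin{proposition}[Pooling Inequality]\label{pr:pool}
Assume \eqref{eq:L} and \eqref{eq:B}. For any two $r$-plans on $I$ and any choice of splittings,
\[
\Et\sum_{i\in I}S_i\le B+2r.
\]
Moreover, the law of each sequence $(D_i^\pm)_{i\in I}$ has relative entropy at most $\Et\sum_{i\in I}H_i$ with respect to $\bigotimes_{i\in I}\mu_i$.
\end{proposition}

\begin{proof}
Let a bar denote the average over the two signs, and write $J_i=J_i(X_i^+,X_i^-)$. By the definition of $W_i$ and the joint convexity of $c_i$,
\begin{align*}
2W_i(\bar X_{i-1},\bar D_i)&\le 2c_i(\bar X_{i-1},\bar D_i,\bar X_i)+2V_i(\bar X_i)\\
&\le\sum_\pm\big\{c_i(X^\pm_{i-1},D^\pm_i,X^\pm_i)+V_i(X_i^\pm)\big\}-J_i\\
&=\sum_\pm\big\{V_{i-1}(X^\pm_{i-1})+g_i^\pm(D_i^\pm)+r_i^\pm\big\}-J_i.
\end{align*}
After rearrangement this says
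\[
2g_i(\bar X_{i-1},\bar D_i)-g_i^+(D_i^+)-g_i^-(D_i^-)\le J_{i-1}-J_i+r_i^++r_i^-.
\]
Given the past of both systems, $\bar D_i$ has law $\mu_i$, so the left side has conditional mean $S_i$. We sum over $I$ and use $0\le J_i\le B$ to get the first claim.

For the second, the law of $D_i^+$ given the earlier $+$ demands is a mixture of its laws given the past of both systems. Convexity and the chain rule then give the bound, and the other sign is the same.
\end{proof}

\section{Step One: Different Risks Permit a Saving}\label{se:step1}

In this section $\mu$ has a density $\psi$, a finite second moment, and convex support $\D$. The functions $g^\pm$ are convex on $\D$, have $\mu$-mean zero, and satisfy $|g^\pm(z)|\le L(1+|z|)$. We write $f=g^+-g^-$ and $\Delta=\|f\|_{L^2(\mu)}$. The saving of a splitting equals $\E[\Gamma(Z^+,Z^-)]$, where
\[
\Gamma(u,u')=g^+\Big(\frac{u+u'}2\Big)+g^-\Big(\frac{u+u'}2\Big)-g^+(u)-g^-(u').
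\]

\begin{lemma}\label{lm:soft}
For each $\delta>0$ there is an $a=a(\delta,L,\psi)>0$ with the following property. If $\Delta\ge\delta$ and $0<\epsilon\le1$, then there is a splitting with $S\ge a\epsilon$ and $H\le2\epsilon^2$. It can be taken from a finite list that does not depend on $g^\pm$.
\end{lemma}

\begin{proof}
The boundary of $\D$ is null, so we work on its interior. There $f$ is locally Lipschitz and not constant. Since the interior is connected, it contains a point $z$ at which $g^+$ and $g^-$ are differentiable with different gradients. Hence $\Gamma(z+w,z-w)>0$ for a suitable small vector $w$. By continuity, $\Gamma>0$ on $U^+\times U^-$ for some small open balls $U^\pm\subset\D$ about $z\pm w$.

Put $\phi=\min(\psi,1)$. For $\gamma>0$ define a measure on $U^+\times U^-$ by
\[
\nu(du,du')=\gamma\,\phi(u)\,\phi(u')\,\phi\Big(\frac{u+u'}2\Big)\,du\,du',
\]
and let $\nu^+$, $\nu^-$, $\nu^0$ be its images under $u$, $u'$, $(u+u')/2$. The density of $\nu^0$ at $y$ is $\gamma2^d\phi(y)\chi(2y)$, where $\chi=(\phi\1_{U^+})*(\phi\1_{U^-})$. This convolution is bounded, continuous, and not identically zero. Thus $\{y:\chi(2y)>0\}$ is a nonempty open subset of the support $\D$, and $\nu\ne0$. It follows that $\int\Gamma\,d\nu>0$. We take $\gamma$ so small that $\nu^+,\nu^-,\nu^0\le\mu$.

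Now add to $\epsilon\nu$ a copy of $\mu-\epsilon\nu^0$ on the diagonal of $\D^2$. The result is a splitting with marginals $\mu+\epsilon(\nu^\pm-\nu^0)$. Their densities with respect to $\mu$ lie in $[1-\epsilon,1+\epsilon]$, so $H\le2\epsilon^2$, while $S=\epsilon\int\Gamma\,d\nu$.

It remains to make the saving uniform. A sequence of convex functions bounded in absolute value by $L(1+|z|)$ has a subsequence that converges on the interior of $\D$ to a convex function \citep[Theorem 10.9]{Roc70}. By domination it converges in $L^2(\mu)$. The pairs $(g^+,g^-)$ with $\Delta\ge\delta$ therefore form a compact subset of $L^2(\mu)^2$. For each $\nu$ above, $\int\Gamma\,d\nu$ is a continuous function of the pair. Finitely many of these functions have a maximum that is everywhere positive, and we take $a$ to be the minimum of this maximum.
\end{proof}

For Theorem \ref{th:rate} we need both the saving and the distortion to be proportional to $\Delta^2$.

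\begin{lemma}\label{lm:sharp}
Let $\D=[0,1]^d$, $\kappa\le\psi\le1/\kappa$, and $b=L(1+\sqrt d)$. For $0<\epsilon\le1/(128b)$ there is a splitting, depending measurably on $g^\pm$, with
\[
S\ge\frac{\kappa^2}{2d}\,\epsilon\Delta^2\qquad\text{and}\qquad H\le4\epsilon^2\Delta^2.
\]
\end{lemma}

\begin{proof}
We begin with Lebesgue measure on $[0,1]$, using only that $g^\pm$ are convex and $|g^\pm|\le b$. Let
\[
\eta(u)=\int_0^uf-u\int_0^1f,\qquad \tau^2=\int_0^1(\eta')^2,
\]
so that $\tau^2$ is the variance of $f$ under Lebesgue measure. We have $\eta(0)=\eta(1)=0$ and $\epsilon|\eta'|\le4b\epsilon\le1/2$. Since $\eta(y)=\int(\1_{[0,y]}-y)\eta'$, we also have $\eta(y)^2\le y(1-y)\tau^2$.

The maps $T_\pm(u)=u\pm\epsilon\eta(u)$ are increasing bijections of $[0,1]$ whose average is the identity. They carry Lebesgue measure to densities $p_\pm\le2$ with
\begin{equation}\label{eq:chi}
\int(p_\pm-1)^2=\int\frac{\epsilon^2(\eta')^2}{1\pm\epsilon\eta'}\le2\epsilon^2\tau^2.
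\end{equation}

For either sign, write $g=g^\pm$ and $T=T_\pm$. The remainder
\[
g(T(u))-g(u)-g'(u)(T(u)-u)
\]
is the integral of $|T(u)-y|$ against the measure $g''(dy)$ over the $y$ between $u$ and $T(u)$. For such $y$ we have $|u-y|\le\epsilon|\eta(u)|\le\epsilon|\eta(y)|+|u-y|/2$. Hence $|u-y|$ and $|T(u)-y|$ are both at most $2\epsilon|\eta(y)|$. By Fubini's theorem, the integral of the remainder over $u$ is at most
\[
8\epsilon^2\tau^2\int_{(0,1)}y(1-y)\,g''(dy)
=8\epsilon^2\tau^2\Big\{g(0+)+g(1-)-2\int_0^1g\Big\}\le32b\epsilon^2\tau^2.
\]
Integration by parts gives $-\int f'\eta=\tau^2$, and therefore
\begin{equation}\label{eq:save}
\int_0^1\Gamma(T_+(u),T_-(u))\,du\ge\epsilon\tau^2-64b\epsilon^2\tau^2\ge\epsilon\tau^2/2.
\end{equation}

Next let $U$ be uniform on $[0,1]^d$. Choose a coordinate uniformly at random, and apply the construction on the line through $U$ in that direction. By the Efron--Stein inequality and the conditional variance formula, the mean of $\tau^2$ lies between $\Var[f(U)]/d$ and $\Var[f(U)]$.

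Finally, $\mu$ is a mixture in which the uniform law has weight $\kappa$. We use the last splitting on that component and the trivial splitting on the rest. Then \eqref{eq:save} gives $S\ge\kappa\epsilon\Var[f(U)]/(2d)$. The marginal densities have the form $\psi+\kappa(p_\pm-1)$, where $p_\pm$ now denote the marginals on the uniform component. So \eqref{eq:chi} and $\psi\ge\kappa$ give $H\le4\kappa\epsilon^2\Var[f(U)]$. The lemma follows from $\kappa\Var[f(U)]\le\Delta^2\le\Var[f(U)]/\kappa$.
\end{proof}

\section{Step Two: All Good Policies Carry the Same Risk}\label{se:step2}

We now take the hypotheses of Theorem \ref{th:main}(i). We may assume that $\D$ is the support of $\psi$. In this section $b^2=L^2\,\E[(1+|D_1|)^2]$, so that $q_i\le b^2$.

\begin{lemma}\label{lm:compare}
For each $\eta>0$ there is a $\rho=\rho(\eta,L,\psi)>0$ with the following property. If $I$ has $m$ periods and $B+2r\le\rho\sqrt m$, then every $r$-plan on $I$ satisfies $|\E[Q_I]-\sigma_I^2|\le\eta m$.
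\end{lemma}

\begin{proof}
It suffices to compare any two $r$-plans. Fix $\delta>0$ and run them together. When $\Delta_i\ge\delta$, use Lemma \ref{lm:soft} with $\epsilon=m^{-1/2}$, and otherwise use the trivial splitting. Let $T$ count the periods of the first kind. Proposition \ref{pr:pool} gives $\Et[T]\le\rho m/a$, so
\[
\Et|Q_I^+-Q_I^-|\le m(2b\delta+b^2\rho/a).
\]
Each demand sequence has relative entropy at most $2\epsilon^2\Et[T]\le2\rho/a$. Since $Q_I^\pm$ is a function of its own demand sequence with values in $[0,b^2m]$, the first inequality of \eqref{eq:entropy} gives $|\Et[Q_I^\pm]-\E[Q_I^\pm]|\le b^2m\sqrt{\rho/a}$. We choose first $\delta$ and then $\rho$ small.
\end{proof}

\begin{lemma}\label{lm:clt}
Fix $A\ge0$. For any sequence of policies with $R\le A\sqrt n$ on all demand sequences, one has $M/\sigma_n\Longrightarrow N(0,1)$.
\end{lemma}

\begin{proof}
Fix $\eta>0$, the corresponding $\rho$, and an integer $k$. Divide $(0,n]$ into $k$ intervals whose lengths differ by at most one, and set $r=(\rho/4)\sqrt{n/k}$. For each of these intervals $I=(s,t]$, let $\widehat Q_I$ be the value of $Q_I$ when one follows the policy to time $s$ and then truncates it to an $r$-plan on $I$.

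Since $B=o(\sqrt n)$, Lemma \ref{lm:compare} gives $|\E[\widehat Q_I\,|\,\F_s]-\sigma_I^2|\le\eta(t-s)$ for large $n$. The $k$ variables $\widehat Q_I-\E[\widehat Q_I\,|\,\F_s]$ are orthogonal and bounded by $b^2\lceil n/k\rceil$. Also, $\widehat Q_I\ne Q_I$ requires $R_I>r$, which happens for at most $4A\sqrt k/\rho$ intervals. Thus
\[
\limsup_{n\to\infty}\frac{\E|Q-\sigma_n^2|}{n}\le\eta+\frac{b^2(1+4A/\rho)}{\sqrt k}.
\]
We let $k\to\infty$ and then $\eta\to0$. Because $\liminf\sigma_n^2/n>0$, we find that $Q/\sigma_n^2\to1$ in probability. Lindeberg's condition follows from \eqref{eq:L} and $\E|D_1|^2<\infty$, so the martingale CLT applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
(i) Lemma \ref{lm:clt} with $A=0$ gives $\alpha_n\to0$. Now take any policies $\pi_n$, a real $u$, and $A>b|u|$. Let $\widehat M$ be the martingale of the truncation of $\pi_n$ at regret $A\sqrt n$. We use \eqref{eq:decomp} and separate the cases $R\le A\sqrt n$ and $R>A\sqrt n$ to get
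\[
\P(\C_n(\pi_n)\le v_n+u\sigma_n)\le\P(\widehat M\le u\sigma_n)+\P(M\le u\sigma_n-A\sqrt n).
\]
The first term tends to $\Phi(u)$. By Chebyshev's inequality the second is at most $b^2/(A-b|u|)^2$. Letting $A\to\infty$ gives
\[
\limsup_{n\to\infty}\,\sup_\pi\P(\C_n(\pi)\le v_n+u\sigma_n)\le\Phi(u).
\]
This bound is uniform in $u$, by monotonicity and the continuity of $\Phi$. Together with $\alpha_n\to0$, it yields $\beta_n\to0$.

(ii) There is an open interval on which the distribution function of $D_1$ equals a constant $\theta\in(0,1)$. Let $\lambda(u)=\max\{(1-\theta)u,-\theta u\}$. For $y$ and $y'$ in this interval,
\[
\lambda(y'-D_1)-\lambda(y-D_1)=(y'-y)\big(\1\{D_1\le y\}-\theta\big)\quad\text{a.s.}
\]
Thus $\lambda(y-D_1)$ has a constant mean there, and its variance is a strictly convex quadratic in $y$. Choose $y_1<y_2$ in the interval with different variances $s_1^2$ and $s_2^2$. Take $\D=\R$, $\X=[y_1,y_2]$, and
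\[
c_1(x,z,x')=|x'-z|,\qquad c_i(x,z,x')=\lambda(x-z)+|x'-x|\quad(i\ge2).
\]
Each $V_i$ is constant, so \eqref{eq:B} holds with $B=0$, and \eqref{eq:L} is clear. The optimal policy moves to the endpoint nearest $D_1$ and stays there. Its variance has order $n$, and $(\C_n(\pi_n^*)-v_n)/\sqrt n$ converges to the mixture $\theta N(0,s_1^2)+(1-\theta)N(0,s_2^2)$, which is not normal. For the policy $X_i\equiv y_1$ the limit is $N(0,s_1^2)$. The two limits are symmetric and different, so their distribution functions cross, and $\beta_n$ does not tend to zero.
\end{proof}

\section{Step Three: Concentration of the Conditional Variance}\label{se:step3}

In this section and the next we take the hypotheses of Theorem \ref{th:rate}. We put $b=L(1+\sqrt d)$, so that $|g_i|\le b$. The letter $K$ denotes constants that depend only on $d,\kappa,L,B$ and may change from line to line.

For a bounded random variable $Y$ with mean zero, let
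\[
\|Y\|_*=\inf\big\{F>0:\ \log\E[e^{\theta Y}]\le\theta^2F^2\ \text{ for all }|\theta|\le1/F\big\}.
\]
We need five elementary properties.
\begin{enumerate}
\item[(N1)] The triangle inequality holds, by H\"older's inequality.
\item[(N2)] If $Y$ takes values in an interval of length $A$, then $\|Y\|_*\le A$, by Hoeffding's lemma.
\item[(N3)] Suppose that $Y$ is $\F_s$-measurable with $\|Y\|_*\le F$, and that $Y'$ has mean zero and norm at most $F$ conditionally on $\F_s$. Then $\|Y+Y'\|_*\le\sqrt2F$, by conditioning.
\item[(N4)] If $\|Y\|_*\le F$, then $\P(|Y|>yF)\le2e^{1-y}$. Under any law of relative entropy at most $\epsilon\le1$, the mean of $Y$ is at most $2F\sqrt\epsilon$ in absolute value. To see this, apply \eqref{eq:entropy} to $\pm\sqrt\epsilon\,Y/F$.
\item[(N5)] If $Z\ge0$ and $\E[Z^p]\le p!\,m^p$ for all integers $p\ge1$, then $\|Z-\E Z\|_*\le2m$. Indeed, $\E|Z-\E Z|^p\le2\,p!\,m^p$, and one sums the exponential series.
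\end{enumerate}

Taking suprema and infima over all $1$-plans on $I$, we define
\[
m(I)=\sup\E[Q_I],\qquad A(I)=m(I)-\inf\E[Q_I],\qquad F(I)=\sup\|Q_I-\E[Q_I]\|_*.
\]
The function $m$ is subadditive over adjacent intervals, and it is at most $b^2$ on a single period.

\begin{lemma}\label{lm:AF}
For every interval $I$ and every $0<\epsilon\le1$,
\begin{equation}\label{eq:AF}
A(I)\le K\Big\{\sqrt\epsilon\,F(I)+\sqrt{(m(I)+F(I))/\epsilon}\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Run two $1$-plans together, using Lemma \ref{lm:sharp} with parameter $\epsilon_0\epsilon$ for a small constant $\epsilon_0$. Proposition \ref{pr:pool} gives
\[
\Et\sum_{i\in I}\Delta_i^2\le\frac{2d(B+2)}{\kappa^2\epsilon_0\epsilon},\qquad
\Et\sum_{i\in I}H_i\le\frac{8d(B+2)}{\kappa^2}\,\epsilon_0\epsilon .
\]
Fix $\epsilon_0\le1/(128b)$ so that the last bound is at most $\epsilon$. By (N4),
\[
|\Et[Q_I^\pm]-\E[Q_I^\pm]|\le2\sqrt\epsilon\,F(I),
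\]
and in particular $\Et[Q_I^\pm]\le m(I)+2F(I)$. The triangle inequality in Euclidean space gives
\[
|Q_I^+-Q_I^-|\le\Big(\sum_{i\in I}\Delta_i^2\Big)^{1/2}\Big(\sqrt{Q_I^+}+\sqrt{Q_I^-}\Big).
\]
We apply $\Et$ and the Cauchy--Schwarz inequality to obtain \eqref{eq:AF}.
\end{proof}

The variance may be spread unevenly over time, so we change the clock. Let $m_0\ge b^2$ be a constant to be chosen. Working backward from $n$, we cut $(0,n]$ into \emph{blocks}. Each block is the shortest interval with its given right endpoint for which $m(I)\ge m_0$, except that the leftmost block may fall short of $m_0$. Every terminal subinterval of a block, including the block itself, has $m\le2m_0$. A \emph{segment} is a union of consecutive blocks.

Let $I=(s,t]$ be a terminal subinterval of a segment of $j$ blocks. We have $Q_I^p\le p\sum_{i\in I}q_iQ_{(i-1,t]}^{p-1}$. Conditioning the $i$th term on $\F_{i-1}$ and using induction on $p$, we find for every $1$-plan that
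\begin{equation}\label{eq:moments}
\E[Q_I^p]\le p!\,(2m_0j)^p,\qquad\text{and hence}\qquad F(I)\le4m_0j.
\end{equation}
This is the classical argument of Khas'minskii.

For a single block, \eqref{eq:AF} with $\epsilon=m_0^{-1/2}$ now gives $A(I)\le Km_0^{3/4}$, where $K$ does not depend on $m_0$. We fix $m_0$ so large that this is at most $m_0/2$. Then every block has $\sigma_I^2\le2m_0$, and every block but the leftmost has $\sigma_I^2\ge m_0/2$.

Let $N$ be the number of blocks, and put $\ell=\log N$. Theorem \ref{th:rate} is trivial for bounded $N$, since $4\le\sigma_n^2\le2m_0N$. We therefore assume from now on that $N$ is sufficiently large, and then $\sigma_n^2$ is comparable to $N$.

\begin{lemma}\label{lm:boot}
A segment $I$ of $j$ blocks satisfies $A(I)+F(I)\le K\ell^2\sqrt j$.
\end{lemma}

\begin{proof}
Let $A_k$ and $F_k$ be the maxima of $A$ and $F$ over segments of at most $2^k$ blocks. Split a segment of at most $2^{k+1}$ blocks into two such segments $I'$ and $I''$ that meet at time $s$. For any $1$-plan,
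\[
Q_I-\E[Q_I]=\big(Q_{I'}-\E[Q_{I'}]\big)+\big(Q_{I''}-\E[Q_{I''}|\F_s]\big)+\big(\E[Q_{I''}|\F_s]-\E[Q_{I''}]\big).
\]
Thus (N1)--(N3) give $F_{k+1}\le\sqrt2F_k+A_k$.

Set $f_k=1+2^{-k/2}F_k$. By \eqref{eq:moments} and \eqref{eq:AF} with $\epsilon=1/f_k$, we have $A_k\le K2^{k/2}\sqrt{f_k}$. Hence $f_{k+1}\le f_k+K\sqrt{f_k}$. Since $f_0\le K$, it follows that $f_k\le K(k+1)^2$.
\end{proof}

We can now drop the restriction on the regret.

\begin{proposition}\label{pr:Q}
For any policy, with probability at least $1-KN^{-2}$ the following holds for all $j$ and all segments $I$ of $j$ blocks:
\[
|Q_I-\sigma_I^2|\le K\ell^3\sqrt{j(1+R_I)}+KR_I.
\]
\end{proposition}

\begin{proof}
For each segment, condition on the past and truncate the policy to a $1$-plan. Apply Lemma \ref{lm:boot} and (N4) with $y=4\ell$. There are at most $N^2$ segments, so outside an event of probability $KN^{-2}$ we have
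\begin{equation}\label{eq:good}
|Q_I-\sigma_I^2|\le K\ell^3\sqrt j\qquad\text{for all segments of $j$ blocks with }R_I\le1.
\end{equation}

Next consider a single block $I=(s,t]$. Let $\tau_0=s$, and let $\tau_{k+1}$ be the first $i\in(\tau_k,t]$ with $R_{(\tau_k,i]}>1$, or $t$ if there is none. This cuts $I$ into $\nu\le R_I+1$ nonempty pieces. On the piece $(\tau_k,\tau_{k+1}]$ the $q_i$ agree with those of a $1$-plan on $(\tau_k,t]$. Hence \eqref{eq:moments} gives
\[
\E\big[\exp\{Q_{(\tau_k,\tau_{k+1}]}/(4m_0)\}\,\big|\,\F_{\tau_k}\big]\le2,
\]
and by successive conditioning $\E[2^{-\nu}\exp\{Q_I/(4m_0)\}]\le1$. By Markov's inequality, outside an event of probability $N^{-2}$ we have
\begin{equation}\label{eq:bad}
Q_I\le K(\ell+R_I)\qquad\text{for all blocks }I.
\end{equation}

Finally, scan the blocks of a given segment from left to right. Whenever a block takes the accumulated regret above $1$, set it aside and start a new count. The number $k$ of blocks set aside is at most $\min(j,R_I)\le\sqrt{jR_I}$. The remaining blocks form at most $k+1$ segments to which \eqref{eq:good} applies. By \eqref{eq:good}, \eqref{eq:bad}, and the Cauchy--Schwarz inequality,
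\[
|Q_I-\sigma_I^2|\le K\ell^3\sqrt{j(k+1)}+K(\ell k+R_I),
\]
which gives the claim.
\end{proof}

\section{Step Four: The Rate of Convergence}\label{se:step4}

We apply Proposition \ref{pr:Q} on intervals that shrink geometrically toward the horizon. The following lemma handles one interval. It uses smoothing by the remaining variance, a familiar device for martingales \citep{Bol82}.

\begin{lemma}\label{lm:gauss}
For any plan on $I$, any real $y$, and any $w\ge w_*\ge\ell$,
\[
\E\Big[\Phi\Big(\frac{y-M_I}{\sqrt{w-Q_I}}\Big);\ Q_I\le w-w_*\Big]
\le\Phi\Big(\frac{y+K\ell w/w_*}{\sqrt w}\Big)+KwN^{-2}.
\]
The same bound holds with $-M_I$ in place of $M_I$.
\end{lemma}

\begin{proof}
Let $G(x,\omega)=\Phi(x/\sqrt\omega)$ and $\zeta=x/\sqrt\omega$. Then $G_\omega=G_{xx}/2$ and $G_{xxx}=(\zeta^2-1)G_x/\omega$. Let $Y$ have mean zero and variance $q$, with $|Y|\le b$ and $\omega-q\ge w_*$. For $\lambda>0$ and $0\le\theta\le1$, put
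\[
x_\theta=x-\theta^2\lambda q,\qquad \Psi(\theta)=\E[G(x_\theta-\theta Y,\ \omega-\theta^2q)].
\]
Differentiation and Taylor expansion about $x_\theta$ give
\[
\Psi'(\theta)=-\E[YG_x+\theta qG_{xx}+2\theta\lambda qG_x]
\le2\theta q\big\{b\sup|G_{xxx}|-\lambda\inf G_x\big\}.
\]
Here the extrema are over $[x_\theta-b,x_\theta+b]$, with second argument $\omega-\theta^2q$.

On this interval $\zeta$ varies by at most $2b/\sqrt\ell$. If $|\zeta|\le2\sqrt\ell$ at some point of it, then $\sup|G_{xxx}|\le K(\ell/w_*)\inf G_x$. In that case $\Psi'(\theta)\le0$ for $\lambda=K\ell/w_*$ with a large enough $K$. Otherwise $\sup|G_{xxx}|\le4e^{-2\ell}=4N^{-2}$. We conclude that
\[
\E[G(x-Y-\lambda q,\ \omega-q)]\le G(x,\omega)+KqN^{-2}.
\]

Start from $(y+\lambda w,w)$, and apply this inequality conditionally to the increments of $M_I$. Stop just before the accumulated conditional variance would exceed $w-w_*$. This is a stopping time, because $q_i$ is $\F_{i-1}$-measurable. The errors sum to at most $KwN^{-2}$, and the shifts $\lambda q_i$ sum to at most $\lambda w$. Since $G$ is nonnegative and increasing in $x$, the bound follows. The same proof applies to $-M_I$.
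\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rate}]
Fix a policy $\pi$. Choose $0=t_0<\dots<t_k$ so that $(t_j,n]$ consists of $\lceil N2^{-j}\rceil$ blocks, where $k$ is the last index for which this number is at least $\ell^{14}$. Set $t_{k+1}=n$ and
\[
I_j=(t_j,t_{j+1}],\qquad w_j=\sigma^2_{(t_j,n]},\qquad Y_j=M_{(0,t_j]}+R_{(0,t_j]}.
\]
Then $k\le2\ell$ and $w_0=\sigma_n^2$. For $j\le k$ the number $w_j$ is comparable to $N2^{-j}$, and $w_k$ is comparable to $\ell^{14}$.

We claim that, on an event $\mathcal E$ of probability at least $1-K/N$, all the pairs $I=I_j$ and $w=w_j$ with $j\le k$ satisfy
\begin{equation}\label{eq:event}
|Q_I-\sigma_I^2|\le K\ell^3\sqrt{w(1+R_I)}+KR_I,\qquad
M_I\ge-K\sqrt{\ell w}-R_I/2.
\end{equation}
The first bound is Proposition \ref{pr:Q}, and it implies $Q_I\le K(w+\ell^6R_I)$. For the second, take $\theta=\sqrt{\ell/w}\le1/b$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\E[\exp(-\theta M_I-\theta^2Q_I)]\le1$. Thus $-M_I\le\theta Q_I+2\ell/\theta$ with probability at least $1-N^{-2}$. The claim follows because $\theta\ell^6\le K\ell^{-1/2}$ is small.

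Now fix $j<k$ and a real $u$. Write $I=I_j$, $w=w_j$, $w'=w_{j+1}=w-\sigma_I^2$, and
\[
x=u-Y_j,\qquad z=\frac{u-Y_{j+1}}{\sqrt{w'}}=\frac{x-M_I-R_I}{\sqrt{w'}}.
\]
We next show that on $\mathcal E\cap\{x\le2\sqrt{\ell w}\}$ one has
\begin{equation}\label{eq:point}
\Phi(z)\le N^{-2}+\1\{Q_I\le w-w'/2\}\,\Phi\Big(\frac{x+K\ell^7-M_I}{\sqrt{w-Q_I}}\Big).
\end{equation}
Since $\Phi(-2\sqrt\ell)\le N^{-2}$, we may assume that $z>-2\sqrt\ell$. Then $M_I+R_I\le4\sqrt{\ell w}$, so \eqref{eq:event} gives $R_I\le K\sqrt{\ell w}$. As $w\ge\ell^{14}/K$, it follows that
\[
|Q_I-\sigma_I^2|\le K\ell^{13/4}w^{3/4}\le w'/2,
\]
and the indicator in \eqref{eq:point} equals one. It also follows that
\[
\big|\sqrt{w-Q_I}-\sqrt{w'}\big|\le|Q_I-\sigma_I^2|/\sqrt{w'}\le K\ell^3\sqrt{1+R_I}.
\]
For $z'=\min(z,2\sqrt\ell)$ we therefore have
\[
z'\sqrt{w-Q_I}\le x-M_I-R_I+K\ell^{7/2}\sqrt{1+R_I}\le x-M_I+K\ell^7.
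\]
In the last step, the regret that the policy has paid absorbs the change of variance that it has bought. Since $\Phi(z)\le\Phi(z')+N^{-2}$, we have \eqref{eq:point}.

Put $\Lambda_j(u)=\E[\Phi((u-Y_j)/\sqrt{w_j})]$. On the $\F_{t_j}$-measurable event $\{x\le2\sqrt{\ell w}\}$ we use \eqref{eq:point}, and then Lemma \ref{lm:gauss} conditionally on $\F_{t_j}$ with $w_*=w'/2$. On the complementary event we use $1\le\Phi(x/\sqrt w)+N^{-2}$. After adding the probability that $\mathcal E$ fails, we obtain
\[
\Lambda_{j+1}(u)\le\Lambda_j(u+K\ell^7)+K/N.
\]

For the last interval, \eqref{eq:event} gives $Y_k\le Y_{k+1}+K\sqrt{\ell w_k}$ on $\mathcal E$. Since $\sqrt{\ell w_k}\le K\ell^8$, this implies $\P(Y_{k+1}\le u)\le\Lambda_k(u+K\ell^8)+K/N$. We combine these inequalities with \eqref{eq:decomp} to find
\begin{equation}\label{eq:upper}
\P(\C_n(\pi)-v_n\le u)\le\Phi\Big(\frac{u+K\ell^8}{\sigma_n}\Big)+\frac{K\ell}N
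\le\Phi\Big(\frac u{\sigma_n}\Big)+K\frac{\log^8\sigma_n}{\sigma_n}.
\end{equation}

For $\pi_n^*$ we have $R=0$, and the whole argument applies to $-M$ as well as to $M$. This gives the matching lower bound for $\pi_n^*$, and hence the bound on $\alpha_n$. The bound on $\beta_n$ then follows from \eqref{eq:upper}.
\end{proof}

\section{Checking the Conditions for Lost Sales}\label{se:lost}

\begin{proof}[Proof of Corollary \ref{co:lost}]
Let $c_i(x,z,x')$ be the least cost of a flow that takes $x$ to $x'$ under the demand $z$. This is the value of a linear program whose right-hand side is affine in $(x,z,x')$, so it is jointly convex and lower semicontinuous. Its finite values lie in $[0,K(1+|z|)]$, where $K$ now denotes constants that depend on the model but not on $n$. Since $\X$ is compact, the Bellman minima are attained by Borel selectors. The classical model is drainable, because one can stop ordering and sell what remains.

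\emph{The value functions.}
The value $V_i(0)$ is nonincreasing in $i$, since the data are stationary and the costs are nonnegative. Draining the network and then acting optimally shows, by Wald's identity, that $V_i(x)\le V_i(0)+K$.

Conversely, take optimal flows that start from $x$, and track the initial stock by dividing it proportionally among the arcs that leave each node. Deleting this stock from all flows gives a feasible policy that starts from the empty state. No arc costs more, and at most $x_{\max}$ additional units of demand are lost. Hence $V_i(0)\le V_i(x)+x_{\max}\max_jp_j$. The $V_i$ thus have uniformly bounded oscillation, so \eqref{eq:L} and \eqref{eq:B} hold with fixed constants. In particular $\sigma_n^2=O(n)$.

\emph{The variance in case {\rm(a)}.}
As in \citet{AS18}, we look at large demands, where the cost is affine. If all $z_j\ge x_{\max}$, then the feasible flows do not depend on $z$. On this set of positive probability, $g_i(x,z)$ is $\sum_jp_jz_j$ plus a term that does not depend on $z$. So the $q_i$ are bounded below by a positive constant.

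\emph{The variance in case {\rm(b)}.}
Here we must show that stockouts are frequent. Let $p$ be the penalty and let $y_i$ be the stock on hand at the start of period $i$. Choose $\lambda$ so that any order placed in period $i$ is on hand by the start of period $i+\lambda+1$. For given orders, selling as much as possible maximizes the cumulative sales at all times. Since $h>0$, an optimal policy does so almost surely.

Fix a window $(s,s+2k]\subseteq(0,n]$ with $k>\lambda$, and fix $0<\gamma\le1$. Modify $\pi_n^*$ by cancelling the first $\gamma$ units ordered after time $s$. Keep all other orders as the same functions of the demands, and sell as much as possible. The stock on hand then stays in $[y_i-\gamma,y_i]$. No purchase or holding cost increases, and at most $\gamma$ additional units are lost in total.

Consider the event that $D_i\le y_i-\gamma$ throughout the window and that $D_{s+1}+\dots+D_{s+k}\ge x_{\max}+1$. On this event both systems meet all demand in the window, and the cancellation is complete by period $s+k$. The modification therefore saves $h\gamma$ in each of the last $k-\lambda$ periods of the window. By optimality, the event has probability at most $p/\{h(k-\lambda)\}$. Letting $\gamma\downarrow0$, we get
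\[
\P(D_i<y_i\text{ throughout the window})\le\frac{p}{h(k-\lambda)}+\P(D_1+\dots+D_k<x_{\max}+1).
\]

Fix $k$ so that the right side is at most $1/2$, and choose $y^*$ with $\P(D_1\ge y^*)=1/(8k)$. Summing over the window gives
\[
\tfrac12\le\sum_i\P(D_i\ge y_i)\le\tfrac14+\sum_i\P(y_i\le y^*).
\]
When $y_i\le y^*$, the function $g_i(X_{i-1},\cdot)$ is affine with slope $p$ to the right of $y^*$. In that case
\[
q_i\ge p^2\Var[D_1\,|\,D_1\ge y^*]/(8k)>0.
\]
Each window thus contributes a fixed positive amount to $\sigma_n^2$.

In both cases $\sigma_n^2$ has order $n$, and Theorems \ref{th:main} and \ref{th:rate} apply. A policy that uses a more costly flow between the same two states only increases its realized cost, so the comparison covers such policies as well.
\end{proof}

\section{Limits of the Method and Open Problems}\label{se:conclusions}

Theorem \ref{th:main}(ii) shows that gaps in the support cannot be allowed. Two further examples show the need for two of the other hypotheses.

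First, the condition $B=o(\sqrt n)$ has the right order. Let the demands be uniform on $[-1,1]$, and take $\X=[-\sqrt n,\sqrt n]$, $X_0=0$, and $c_i(x,z,x')=|x'-x-z|$. The $V_i$ are $1$-Lipschitz, so \eqref{eq:L} holds with $L=2$ and \eqref{eq:B} holds with $B=2\sqrt n$. It is optimal to move to the point of $\X$ nearest $x+z$. The cost is zero if the partial sums of the demands stay in $\X$, and it is at least $\sqrt n$ if their total exceeds $2\sqrt n$. By Donsker's theorem, both events have probabilities bounded away from zero for large $n$. Thus the variance has order $n$, but the cost has an atom that rules out a normal limit.

Second, convexity must be joint. Let the demands be uniform on $[0,1]$, and take $\X=[0,1]$, $c_1=|x'-z|$, and $c_i=x(z-\frac12)+|x'-x|$ for $i\ge2$. These costs are convex in the states and convex in the demand, and \eqref{eq:L} and \eqref{eq:B} hold. Yet the optimal cost is $D_1\sum_{i\ge2}(D_i-\frac12)$, which is not asymptotically normal. Random prices, random yields, and Bulinskaya's Bernoulli delays all enter the cost in this multiplicative way. It would be useful to have a condition for such noise that can be checked without knowing the optimal policy. The same question arises for fixed ordering costs, which also destroy convexity.

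The exponent $8$ in Theorem \ref{th:rate} is unlikely to be the best one. We do not know whether $\alpha_n=O(1/\sigma_n)$ holds under the same hypotheses.

Finally, our coupling gives slightly different demands to the two systems, so it compares only the distributions of their costs. We do not know whether, under the hypotheses of Theorem \ref{th:main}(i), every sequence of policies satisfies
\[
\P\big(\C_n(\pi_n)\le\C_n(\pi_n^*)-\epsilon\sqrt n\,\big)\to0\qquad\text{for each }\epsilon>0
\]
when both policies face the same demands.

\end{document}
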